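\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks
\calclayout

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\G}{\mathsf{G}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gain}{gain}

\begin{document}

\title[Neumann-Neumann preconditioning on arbitrary metric graphs]{Neumann-Neumann preconditioning with a polylogarithmic bound on metric graphs of arbitrary topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider coercive diffusion-reaction problems on a finite connected simple metric graph with $m$ edges. We prove that for every $2\le K<2m$ the graph has a nonoverlapping decomposition into stars and subgraphs of at most $K$ half-edges for which a balancing Neumann-Neumann preconditioner with $O(m/K)$ coarse functions has condition number $O(\log^3K)$. The decomposition is adapted to the diffusion coefficient. The constants do not depend on the topology, the degrees, the edge lengths or the coefficients, provided that the mesh of linear elements resolves the half-edges and the coefficients. The Neumann problems carry an auxiliary vertex potential, and we show that without it the condition number is at least of order $K$ on some graphs. The same construction gives a two-level Schwarz method with condition number $O(\log K)$ for symmetric diagonally dominant M-matrices. Both methods can be set up in expected time polynomial in $m$ and in the ratio of the extreme edge conductances.
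\end{abstract}

\maketitle

\section{Introduction}
Diffusion in pipe systems, vascular networks and fibre materials is modelled by differential equations on metric graphs. Such graphs can be very large, their degrees and conductances can vary over many orders of magnitude, and they need not resemble a Euclidean domain at any scale.

Let $\G$ be a finite, connected and simple metric graph with vertex set $\V$, with $n$ vertices and $m$ edges. Each edge $e$ is identified with an interval $[0,\ell_e]$. We look for a continuous function $u$ on $\G$ such that
\begin{equation}\label{eq:pde}
-(c_eu_e')'+p_eu_e=f_e\quad\text{on every edge }e,\qquad
\sum_{e\ni x}c_e(x)u_e'(x)=0\quad\text{for }x\in\V,
\end{equation}
where the derivatives at $x$ point into the edges.

Arioli and Benzi \cite{AB} studied the finite element discretization of such problems. Kov\'acs and V\'aghy \cite{KV} introduced a Neumann-Neumann method for \eqref{eq:pde} and proved that its rate is independent of the mesh size. Substructuring has since been used to sample random fields on metric graphs \cite{KMS}. The method of \cite{KV} has no coarse space, and its constants depend on the subgraphs, on the coefficients and on the number of neighbours of a subgraph. Thus the dependence on the network itself is left open.

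On domains in $\R^2$ and $\R^3$ the corresponding question has a classical answer. With a bounded number of coarse functions per subdomain, Neumann-Neumann methods have condition number $O((1+\log(H/h))^2)$, see \cite{DW,MB,TW}. This theory needs regular subdomains on which the coefficient varies little. Spectral coarse spaces \cite{SDH,SR,AJNT} give condition number bounds without these assumptions, but their dimension is not bounded in advance. For spatial networks, the preconditioner of \cite{GHM} is analysed for networks in $\R^d$ that are homogeneous and well connected at the coarse scale. The multiscale method of \cite{ZZYC} assumes bounded degrees and a partition of unity with a prescribed gradient bound.

Aggregation methods \cite{KM,NN} need no geometry. However, with a pointwise smoother and $O(m/K)$ coarse functions the condition number is at least of order $K^2$ already on a path. Nearly linear time solvers exist for all graph Laplacians \cite{ST,JS}. They rest on recursive sparsification instead of independent subgraph problems, and we do not improve their running time.

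In this paper we show that a polylogarithmic bound requires no geometric assumption, if one is allowed to choose the decomposition. For every $2\le K<2m$ we cut $\G$ into stars and subgraphs of at most $K$ half-edges, and construct a balancing Neumann-Neumann preconditioner $B$ for the Schur complement $S$, with coarse space $X_0$, such that
\[
\dim X_0\le C\,\frac mK,\qquad \kappa(BS)\le C\log^3K.
\]
Here $C$ is an absolute constant, and the mesh only has to satisfy the resolution conditions of Section \ref{sec:fem}. The subgraphs need not be connected. To our knowledge no such bound was known for general networks.

The decomposition is read off from a partition of unity of minimal energy, among those with small supports and at most two nonzero functions at each vertex. Its energy density $q$ is added to the Neumann problems as a vertex potential, in the role of the shift $H^{-2}$ of Dryja and Widlund \cite{DW}. Minimality implies a Hardy inequality for $q$ on small sets, and we turn this into a global Poincar\'e inequality for $O(m/K)$ aggregates of vertices.

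Several tools are borrowed. The preconditioner uses balancing \cite{M}, deluxe averaging \cite{DoW} and smoothed aggregates \cite{VMB}. The Hardy inequality uses the projection from a random centre of Federer and Fleming \cite{FF}, see also \cite{HL}, and Maz'ya's truncation method \cite{Mz}. The Poincar\'e inequality uses Gaussian rounding in the spirit of \cite{CMM,RST}, local scaling as in \cite{ABN}, local search for facility location \cite{AGK}, and a matrix barrier inspired by \cite{BSS}.

Section 2 fixes the discretization and the Schur complement notation. In Section 3 we define the preconditioner, construct its ingredients and prove the main result, Theorem \ref{thm:main}. In Section 4 we show that the vertex potential cannot be omitted, derive the overlapping version, and explain how the ingredients can be computed.

\section{Preliminaries}
Throughout, $K$ is an integer with $2\le K<2m$. The letters $C$ and $\gamma$ denote positive absolute constants that may change from line to line. The Euclidean norm is $|\cdot|$, and for a bilinear form we write $a(u)=a(u,u)$. The volume $\vol(U)$ of $U\subset\V$ is the sum of the degrees of its vertices. We call $U$ \emph{small} if $\vol(U)\le K$.

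\subsection{Weak formulation and FEM}\label{sec:fem}
We assume that each $c_e$ is positive and Lipschitz, that $p\in L^\infty(\G)$ has a positive lower bound, and that $f\in L^2(\G)$. The bilinear form of \eqref{eq:pde} is
\[
a(u,v)=\sum_e\int_e(c_eu_e'v_e'+p_eu_ev_e),
\]
defined on the continuous functions that are $H^1$ on every edge. The conductance of an edge, and the energy of a scalar or vector valued function on $\V$, are
\[
w_e=\Big(\int_e\frac1{c_e}\Big)^{-1},\qquad
\En(u)=\sum_{e=xy}w_e|u(x)-u(y)|^2.
\]
The Cauchy-Schwarz inequality gives $\En(u|_\V)\le a(u)$. The \emph{midpoint} $z_e$ is the point that divides $e$ into two \emph{half-edges} of equal resistance $\int1/c=1/(2w_e)$.

Let $V_h(\G)$ be the space of continuous piecewise linear functions on a mesh. We call the mesh \emph{admissible} if its nodes include all vertices and midpoints, and every element $T$ satisfies
\begin{equation}\label{eq:mesh}
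\max_Tc\le2\min_Tc,\qquad |T|^2\|p\|_{L^\infty(T)}\le\min_Tc.
\end{equation}
Condition \eqref{eq:mesh} holds for all sufficiently fine meshes. From now on the mesh is admissible. If $T$ has nodes $s,t$ with hat functions $\phi_s,\phi_t$, then its contribution to $a$ is
\begin{equation}\label{eq:element}
a_T(u)=\omega_T\big(u(s)-u(t)\big)^2+u(s)^2\int_Tp\phi_s+u(t)^2\int_Tp\phi_t,
\end{equation}
where $\omega_T=|T|^{-2}\int_Tc-\int_Tp\phi_s\phi_t$. By \eqref{eq:mesh} we have $0\le\omega_T\le2/r_T$ with $r_T=\int_T1/c$.

\subsection{Subassembly and Schur complement systems}
Let $\V_1,\dots,\V_N$ be a partition of $\V$. The subgraph $\G_i$ is the union of the $\vol(\V_i)$ half-edges attached to $\V_i$. It is a star if $\V_i$ is a single vertex. The interface $\Gamma$ consists of the midpoints of the edges that join different parts. We put $\Gamma_i=\Gamma\cap\G_i$, and call the nonempty sets $\Gamma_i\cap\Gamma_j$, $i\ne j$, \emph{faces}. The faces partition $\Gamma$.

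Let $a_i$ be the contribution of $\G_i$ to $a$. The local Schur complement $S^{(i)}$ is the matrix of
\[
s_i(u)=\min\{a_i(v):v\in V_h(\G_i),\ v|_{\Gamma_i}=u\},\qquad u\in\R^{\Gamma_i},
\]
and $S$ is the matrix of $s(u)=\sum_is_i(u|_{\Gamma_i})$ on $\R^\Gamma$. Independent Dirichlet solves on the subgraphs reduce the finite element problem to a system $Su_\Gamma=g_\Gamma$, see \cite{KV,TW}.

Given a \emph{vertex potential} $q:\V\to[0,\infty)$, we set
\[
\|u\|_q^2=\sum_{x\in\V}q_xu(x)^2,\qquad
\hat a_i(u,v)=a_i(u,v)+\sum_{x\in\V_i}q_xu(x)v(x),
\]
and define $\hat s_i,\hat S^{(i)},\hat s,\hat S$ from $\hat a_i$ in the same way. These matrices are positive definite, and $S\le\hat S$. For a face $F\subset\Gamma_i$, let $\hat S_F^{(i)}$ be the principal block of $\hat S^{(i)}$ indexed by $F$.

By \eqref{eq:element} the matrix of $\hat a_i$ has nonpositive off-diagonal entries and nonnegative row sums. Gaussian elimination preserves both properties, so $\hat S^{(i)}$ and $\hat S$ have them too. If we change the sign of all entries of $\hat S$ that couple different faces, the matrix remains diagonally dominant, hence positive semidefinite. Adding it to $\hat S$ gives
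\begin{equation}\label{eq:block}
\hat s(u)\le2\sum_{F=\Gamma_i\cap\Gamma_j}u_F^\top\big(\hat S_F^{(i)}+\hat S_F^{(j)}\big)u_F,\qquad u\in\R^\Gamma.
\end{equation}
This replaces the usual count of neighbouring subgraphs.

\section{Neumann-Neumann method}

\subsection{The preconditioner}\label{sec:prec}
The method has three ingredients: the partition $\{\V_i\}$, the potential $q$, and a second partition of $\V$ into \emph{aggregates}. The deluxe average $E:\bigoplus_i\R^{\Gamma_i}\to\R^\Gamma$ is given on a face $F=\Gamma_i\cap\Gamma_j$ by
\[
(Eu)_F=\big(\hat S_F^{(i)}+\hat S_F^{(j)}\big)^{-1}\big(\hat S_F^{(i)}u_F^{(i)}+\hat S_F^{(j)}u_F^{(j)}\big).
\]
If all $u^{(i)}$ are restrictions of one vector in $\R^\Gamma$, then $E$ returns that vector. The one-level preconditioner is
\[
B_1=E\,\operatorname{diag}\big(\hat S^{(i)}\big)^{-1}E^\top.
\]
It requires one Neumann solve with the form $\hat a_i$ on each subgraph.

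For $g:\V\to\R$, let $v_i(g)\in V_h(\G_i)$ solve the Neumann problem
\begin{equation}\label{eq:smooth}
\hat a_i\big(v_i(g),\phi\big)=\sum_{x\in\V_i}q_xg(x)\phi(x),\qquad\phi\in V_h(\G_i).
\end{equation}
The coarse space is
\[
X_0=\big\{E\big(v_i(g)|_{\Gamma_i}\big)_i:\ g\text{ is constant on every aggregate}\big\}.
\]
It is spanned by one function per aggregate, which is supported on the sets $\Gamma_i$ for which $\V_i$ meets that aggregate. Let $P_0$ be the $s$-orthogonal projection onto $X_0$, so that applying $P_0S^{-1}$ is a Galerkin solve in $X_0$. The balancing preconditioner is
\begin{equation}\label{eq:B}
B=P_0S^{-1}+(I-P_0)B_1(I-P_0)^\top,\qquad BS=P_0+(I-P_0)B_1S(I-P_0).
\end{equation}

In the next two subsections we use only the combinatorial graph and the weights $w_e$.

\subsection{Partitions of unity of minimal energy}
Let $r\in\{2,3\}$. The case $r=3$ is needed only in Section \ref{sec:schwarz}. An \emph{$r$-labelling} is a map $\chi=(\chi_i)_i$ from $\V$ to the probability vectors on $3n+1$ labels such that
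\begin{enumerate}
\item every $\chi(x)$ has at most $r$ nonzero entries,
\item every set $\supp\chi_i\subset\V$ is small or consists of a single vertex.
\end{enumerate}
Giving each vertex its own label is an example. The $r$-labellings form a compact set, so one of them minimizes $\En(\chi)$. We call it \emph{minimal}. With any labelling we associate
\begin{equation}\label{eq:q}
\eps_e=w_e|\chi(x)-\chi(y)|^2\le2w_e\quad(e=xy),\qquad q_x=\sum_{e\ni x}\eps_e.
\end{equation}

We test minimality by inserting a new label. Let $\psi:\V\to[0,1]$ have small support. An edge is \emph{inner} if $\psi=1$ at both ends, \emph{outer} if $\psi=0$ at both ends, and \emph{mixed} otherwise. With a sufficiently large absolute constant $C_*$, put
\[
L=\begin{cases}C_*\log K,&r=2,\\ C_*,&r=3,\end{cases}\qquad
\gain(\psi)=\sum_{e\text{ not outer}}\eps_e-L\Big(\sum_{e\text{ mixed}}\eps_e+\En(\psi)\Big).
\]

\begin{lemma}\label{lem:insert}
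For every $r$-labelling $\chi$ and every such $\psi$ there is an $r$-labelling $\chi'$ with $\En(\chi')\le\En(\chi)-\gain(\psi)$.
\end{lemma}
\begin{proof}
Let $\mathbf e$ be the unit vector of an unused label and put $\xi=(1-\psi)\chi+\psi\mathbf e$. Then
\begin{equation}\label{eq:xi}
|\xi(x)-\xi(y)|\le|\chi(x)-\chi(y)|+\sqrt2\,|\psi(x)-\psi(y)|.
\end{equation}
Call $x$ \emph{crowded} if the support $\sigma(x)$ of $\xi(x)$ has $r+1$ labels. Crowded vertices satisfy $0<\psi(x)<1$, so there are at most $K$ of them.

For each set $\sigma$ that occurs in this way, choose $\zeta^\sigma$ uniformly among the probability vectors on $\sigma$ whose entries are all at least $1/8$. For crowded $x$ put
\[
\mu(x)=\min_{l\in\sigma(x)}\xi_l(x)/\zeta_l^{\sigma(x)},\qquad b(x)=\mu(x)\zeta^{\sigma(x)},
\]
and for other $x$ put $\mu(x)=0$ and $b(x)=0$. Almost surely $\mu<1$, and we define $\chi'=(\xi-b)/(1-\mu)$. This removes a label at every crowded vertex and enlarges no support, so $\chi'$ is an $r$-labelling. Outer edges keep their energy, and inner edges have energy zero.

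Let $xy$ be an edge and $D=|\xi(x)-\xi(y)|$. If both ends are crowded with the same support, then $|\mu(x)-\mu(y)|\le8D$. Otherwise each crowded end has a label that is absent at the other end, so $\mu(x),\mu(y)\le8D$. In both cases $|\mu(x)-\mu(y)|\le8D$ and $|b(x)-b(y)|\le16D$. The identity
\[
(1-\mu(x))\big(\chi'(x)-\chi'(y)\big)=\xi(x)-\xi(y)-b(x)+b(y)+\big(\mu(x)-\mu(y)\big)\chi'(y)
\]
now gives
\begin{equation}\label{eq:lip}
|\chi'(x)-\chi'(y)|\le\frac{25D}{1-\mu(x)}.
\end{equation}

For crowded $x$ we have $\xi(x)-\zeta^{\sigma(x)}=(1-\mu(x))(\chi'(x)-\zeta^{\sigma(x)})$, and the last factor has norm at most $\sqrt2$. As $\zeta^{\sigma(x)}$ is uniform in a fixed $r$-dimensional simplex, it follows that $\mathbb P(1-\mu(x)\le t)\le C_1t^r$ with an absolute constant $C_1\ge1$. Let $\Omega$ be the event that $(1-\mu(x))^r\ge1/(2C_1K)$ for all $x$. Then $\mathbb P(\Omega)\ge1/2$, and
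\[
\mathbb E\big[(1-\mu(x))^{-2}\mathbf 1_\Omega\big]\le\int_0^{(2C_1K)^{2/r}}\min\{1,C_1t^{-r/2}\}\,dt.
\]
The integral is at most $C\log K$ for $r=2$ and at most $C$ for $r=3$.

Let $M$ be the energy of $\chi'$ on the mixed edges. By \eqref{eq:xi} and \eqref{eq:lip}, for $C_*$ large,
\[
\mathbb E[M\mathbf 1_\Omega]\le\frac L4\Big(\sum_{e\text{ mixed}}\eps_e+\En(\psi)\Big).
\]
By Markov's inequality $\chi'$ has the required property with probability at least $1/4$.
\end{proof}

Let $\eta=1/(6L)$. For $\varphi:\V\to[0,\infty)$ with small support define
\[
\psi_t=\min\Big\{1,\frac{(\varphi-t)_+}{\eta t}\Big\},\qquad\gain^*(\varphi)=\sup_{t>0}\gain(\psi_t)\ge0.
\]
If $\chi$ is minimal, then $\gain^*(\varphi)=0$ by Lemma \ref{lem:insert}. In that case the next lemma is a Hardy inequality on small sets.

\begin{lemma}\label{lem:hardy}
For every $r$-labelling and every $\varphi\ge0$ with small support,
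\[
\|\varphi\|_q^2\le96L^2\En(\varphi)+4\gain^*(\varphi)\max\varphi^2.
\]
\end{lemma}
\begin{proof}
We integrate the inequality $\gain(\psi_t)\le\gain^*(\varphi)$ against $2t\,dt$ over $(0,\max\varphi)$. Let $\alpha=\alpha_e$ and $\beta\le\alpha$ be the values of $\varphi$ at the ends of an edge $e$.

The edge is not outer exactly when $t<\alpha$, and these $t$ have measure $\alpha^2$. It is mixed exactly when $\beta/(1+\eta)<t<\alpha$, and these $t$ have measure
\[
\alpha^2-\frac{\beta^2}{(1+\eta)^2}\le2\alpha(\alpha-\beta)+2\eta\alpha^2\le3\eta\alpha^2+\frac{(\alpha-\beta)^2}\eta.
\]
By the Cauchy-Schwarz inequality, the squared increment of $\psi_t$ along $e$ is at most
\[
(\alpha-\beta)\int_\beta^\alpha(\eta t)^{-2}\mathbf 1_{\{t<s<(1+\eta)t\}}\,ds.
\]
Its integral against $2t\,dt$ is at most $2\eta^{-2}\log(1+\eta)(\alpha-\beta)^2\le2(\alpha-\beta)^2/\eta$. Using $\eps_e\le2w_e$, we obtain
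\[
\sum_e\eps_e\alpha_e^2\le3L\eta\sum_e\eps_e\alpha_e^2+\frac{4L}\eta\En(\varphi)+\gain^*(\varphi)\max\varphi^2.
\]
Since $3L\eta=1/2$ and $\|\varphi\|_q^2\le2\sum_e\eps_e\alpha_e^2$, the claim follows.
\end{proof}

\subsection{Aggregates}
In this subsection $\chi$ is minimal and $q$ is given by \eqref{eq:q}. We put
\[
\nu=2m/K,\qquad\Lambda=C_{**}L^2\log K,
\]
with a sufficiently large absolute constant $C_{**}$. We first show that every Euclidean image of the graph is close to a set of at most $\nu$ points.

\begin{lemma}\label{lem:quant}
For every $k$ and every $\Psi:\V\to\R^k$ there is a nonempty set $Z\subset\V$ with $|Z|\le\nu$ and
\[
\sum_xq_x\dist\big(\Psi(x),\Psi(Z)\big)^2\le\Lambda\En(\Psi).
\]
\end{lemma}
\begin{proof}
Write $D_{xy}=|\Psi(x)-\Psi(y)|$. Let $\rho_x\ge0$ be the least radius for which the ball $\{y:D_{xy}\le\rho_x\}$ has volume greater than $K$. The triangle inequality gives $|\rho_x-\rho_y|\le D_{xy}$. Go through the vertices in order of increasing $\rho_x$, and put $x$ into $Z$ if its ball is disjoint from the balls of the vertices already chosen. Then $|Z|\le\nu$ and $\dist(\Psi(x),\Psi(Z))\le2\rho_x$. It remains to prove that
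\begin{equation}\label{eq:rho}
4\|\rho\|_q^2\le\Lambda\En(\Psi).
\end{equation}

On the set $\{\rho>0\}$ consider the kernel
\[
\Sigma_{xy}=\frac{2\rho_x\rho_y}{\rho_x^2+\rho_y^2+D_{xy}^2}
=2\rho_x\rho_y\int_0^\infty e^{-\tau\rho_x^2}e^{-\tau\rho_y^2}e^{-\tau D_{xy}^2}\,d\tau.
\]
It is positive semidefinite, because the kernels $e^{-\tau D_{xy}^2}$ are, and $\Sigma_{xx}=1$. Moreover,
\begin{equation}\label{eq:kernel}
1-\Sigma_{xy}\le\frac{D_{xy}^2}{\rho_x\rho_y},\qquad\text{and}\qquad\Sigma_{xy}\le\frac1{\sqrt2}\ \text{ if }D_{xy}\ge\rho_x.
\end{equation}
Let $(g_x)$ be a centred Gaussian vector with covariance $\Sigma$. For $t\ge1$, to be chosen, put
\[
h(s)=\min\{1,t(s-t)_+\},\qquad\pi_t=t^{-1}e^{-t^2/2}.
\]
Define $\varphi(x)=\rho_xh(g_x)$, with $\varphi(x)=0$ if $\rho_x=0$.

We first bound the energy of $\varphi$. For a standard normal $g$ we have $\mathbb Eh(g)^2\le\pi_t$ and $\mathbb Eh'(g)^2\le t^2\pi_t$. Expanding $h$ in Hermite polynomials and using $1-\Sigma_{xy}^j\le j(1-\Sigma_{xy})$ gives
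\[
\mathbb E\big(h(g_x)-h(g_y)\big)^2\le2(1-\Sigma_{xy})\,\mathbb Eh'(g)^2.
\]
Hence, by \eqref{eq:kernel},
\[
\mathbb E\big(\varphi(x)-\varphi(y)\big)^2=(\rho_x-\rho_y)^2\,\mathbb Eh(g)^2+\rho_x\rho_y\,\mathbb E\big(h(g_x)-h(g_y)\big)^2\le3t^2\pi_tD_{xy}^2,
\]
where the second term is absent if $\rho_x\rho_y=0$. Thus $\mathbb E\,\En(\varphi)\le3t^2\pi_t\En(\Psi)$.

Let $\varphi^\circ$ equal $\varphi$ on the small connected components of $\supp\varphi$, and zero elsewhere. No edge joins two components, so the energies of the restrictions of $\varphi$ to the components add up to $\En(\varphi)$. Applying Lemma \ref{lem:hardy} to each small component yields
\begin{equation}\label{eq:upper}
\mathbb E\|\varphi^\circ\|_q^2\le288L^2t^2\pi_t\En(\Psi).
\end{equation}

For a lower bound, fix $x$ with $\rho_x>0$. The set $U=\{y:D_{xy}<\rho_x\}$ contains $x$ and is small. Therefore it has at most $K$ neighbours outside itself. If $x\in\supp\varphi$ and none of these neighbours lies in $\supp\varphi$, then the component of $x$ is contained in $U$ and is small. For such a neighbour $y$ with $\rho_y>0$, the variance of $g_x+g_y$ is at most $2+\sqrt2$ by \eqref{eq:kernel}. So
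\[
\mathbb P(g_x>t,\ g_y>t)\le\mathbb P(g_x+g_y>2t)\le e^{-7t^2/12}.
\]
On the other hand, $\mathbb P(g_x\ge t+1/t)\ge\gamma\pi_t$. Choosing $t^2=C\log K$ with $C$ large, we get
\[
\mathbb P\big(\varphi^\circ(x)=\rho_x\big)\ge\gamma\pi_t-Ke^{-7t^2/12}\ge\gamma\pi_t/2.
\]
Therefore $\mathbb E\|\varphi^\circ\|_q^2\ge\gamma\pi_t\|\rho\|_q^2/2$. Together with \eqref{eq:upper} this proves \eqref{eq:rho}.
\end{proof}

The set $Z$ depends on $\Psi$. The next statement provides one partition that serves all functions.

\begin{prop}\label{prop:poincare}
There is a partition of $\V$ into at most $Cm/K$ aggregates of at most $K$ vertices each, with the following property. For every $u:\V\to\R$ there is a function $g$, constant on every aggregate, such that
\begin{equation}\label{eq:poincare}
\|u-g\|_q^2\le10\Lambda\En(u).
\end{equation}
\end{prop}
\begin{proof}
On the functions that vanish at a fixed vertex, choose a basis $u_1,\dots,u_{n-1}$ that is orthonormal for $\En$ and orthogonal for $\|\cdot\|_q^2$. Order it so that $\|u_j\|_q^2>2\Lambda$ exactly for $j\le k$, and put $\Phi=(u_1,\dots,u_k)^\top$. If $k=0$, then \eqref{eq:poincare} holds with a constant $g$, and any partition into $\lceil n/K\rceil$ sets of at most $K$ vertices will do. So let $k\ge1$.

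Apply Lemma \ref{lem:quant} to $\Phi$, and project onto the orthogonal complement of the span of $\Phi(Z)$. Since $\sum_xq_x\Phi(x)\Phi(x)^\top\ge2\Lambda I$ and $\En(\Phi)=k$, we find $2\Lambda(k-\nu)\le\Lambda k$. Thus $k\le2\nu$.

A map $\sigma:\V\to\V$ assigns to each vertex a \emph{centre} $\sigma x$. Put
\[
A_\sigma=\sum_xq_x\big(\Phi(x)-\Phi(\sigma x)\big)\big(\Phi(x)-\Phi(\sigma x)\big)^\top,\qquad
J(\sigma)=\frac{|\sigma(\V)|}{12}-\log\det\Big(I-\frac{A_\sigma}{8\Lambda}\Big),
\]
with $J(\sigma)=\infty$ unless $8\Lambda I-A_\sigma$ is positive definite. We have $J\ge0$ and $J(\mathrm{id})=n/12$. Starting from the identity, perform the moves described in (a)--(c) below as long as one of them lowers $J$ by more than $1/100$. This stops after $O(n)$ moves. We claim that at most $C\nu$ centres remain.

For the current $\sigma$ let $Y=(8\Lambda I-A_\sigma)^{-1}$ and $\Psi=Y^{1/2}\Phi$. Measure distances by $D_{xy}=|\Psi(x)-\Psi(y)|$, take the set $Z$ of Lemma \ref{lem:quant} for $\Psi$, and define the costs
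\[
\tau_x=q_xD_{x,\sigma x}^2,\qquad\tau_x^*=q_x\min_{z\in Z}D_{xz}^2.
\]
Since $\En(\Psi)=\tr Y$, we have
\begin{equation}\label{eq:costs}
\sum_x\tau_x=\tr(YA_\sigma)=8\Lambda\tr Y-k,\qquad\sum_x\tau_x^*\le\Lambda\tr Y.
\end{equation}

Suppose that a move $\sigma\to\sigma'$ reassigns some vertices, whose total cost in these distances is $\alpha$ before the move and $\beta<1$ after it. Then
\[
Y^{1/2}(8\Lambda I-A_{\sigma'})Y^{1/2}=I+M_1-M_2,
\]
where $M_1,M_2$ are positive semidefinite with traces $\alpha,\beta$. This matrix is positive definite. Factoring out $I+M_1$ shows that its determinant is at least $(1+\alpha)(1-\beta)$. So, if the move does not lower $J$ by more than $1/100$, then
\begin{equation}\label{eq:stop}
(1+\alpha)(1-\beta)\le\begin{cases}11/10,&\text{if it adds at most one centre},\\14/15,&\text{if it lowers the number of centres}.\end{cases}
\end{equation}
We now apply this to the final $\sigma$.

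(a) Assigning a vertex $x$ to itself has $\beta=0$. Hence $\tau_x\le1/10$ for all $x$.

(b) For $z\in Z$, consider the vertices $x$ with $\tau_x>4\tau_x^*$ whose nearest point of $Z$ is $z$. Suppose that their total cost exceeds $1/4$. By (a), some of them have total cost $\alpha\in(1/4,7/20]$. Assigning these to $z$ gives $\beta\le\alpha/4$, so $(1+\alpha)(1-\beta)\ge1+\alpha/2>11/10$, contrary to \eqref{eq:stop}. It follows that $\sum\tau_x\le4\sum\tau_x^*+\nu/4$. With \eqref{eq:costs} this gives $4\Lambda\tr Y\le k+\nu/4\le9\nu/4$, and hence
\begin{equation}\label{eq:total}
\sum_x\tau_x^*\le\nu,\qquad\sum_x\tau_x\le3\nu.
\end{equation}

(c) Group the centres by their nearest point of $Z$, and mark in each group a centre closest to that point. At most $\nu$ centres are marked. Let $y$ be an unmarked centre and $y'$ the marked centre of its group. For $x\in\sigma^{-1}(y)$ we have
\[
D_{xy'}\le D_{xy}+2\min_{z\in Z}D_{yz}\le3D_{xy}+2\min_{z\in Z}D_{xz}.
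\]
Assigning all of $\sigma^{-1}(y)$ to $y'$ removes a centre. By \eqref{eq:stop} its new cost is at least $1/15$, and so $\sum_{\sigma x=y}(18\tau_x+8\tau_x^*)\ge1/15$. Summing over $y$ and using \eqref{eq:total} proves the claim.

The aggregates are the nonempty sets $\sigma^{-1}(y)$, cut into as few pieces of at most $K$ vertices as possible. Cutting adds at most $n/K\le\nu$ aggregates. Given $u$, write $u=\bar u+\xi^\top\Phi+u'$, where $\bar u$ is constant and $u'$ is in the span of the $u_j$ with $j>k$. Put $g=\bar u+\xi^\top\Phi\circ\sigma$. Since $A_\sigma\le8\Lambda I$ and $\En(u)=|\xi|^2+\En(u')$,
\[
\|u-g\|_q\le\sqrt{8\Lambda}\,|\xi|+\sqrt{2\Lambda\En(u')}\le\sqrt{10\Lambda\En(u)}.\qedhere
\]
\end{proof}

\subsection{Condition number estimate}
Let $\chi$ be a $2$-labelling and let $q$ be given by \eqref{eq:q}. Put each vertex $x$ into a part $\V_i$ with $\chi_i(x)\ge1/2$, and discard the empty parts. Every part is then small or a single vertex. Since each vertex has at most two labels, the faces can be separated at a cost controlled by $q$.

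\begin{lemma}\label{lem:face}
For all $u=(u^{(i)})\in\bigoplus_i\R^{\Gamma_i}$ we have $\hat s(Eu)\le290\sum_i\hat s_i(u^{(i)})$. Consequently,
\begin{equation}\label{eq:B1}
\hat S^{-1}\le B_1\le290\,\hat S^{-1}.
\end{equation}
\end{lemma}
\begin{proof}
We construct a vector $\theta=(\theta_{jl})$ of cut-off functions on $\G$, indexed by the unordered pairs of distinct labels. At a vertex $x$ let
\[
\theta_{jl}(x)=2\min\{\chi_j(x),\chi_l(x)\}\in[0,1].
\]
At most one of these entries is nonzero. Let $e=xy$ be an edge with $x\in\V_j$ and $y\in\V_l$. If $j=l$, put $\theta(z_e)=(\theta(x)+\theta(y))/2$. Otherwise let $\theta(z_e)$ be the unit vector of the pair $\{j,l\}$. On each half-edge extend $\theta$ linearly in the resistance coordinate $\int1/c$. Then $|\theta|\le1$, and $\theta_{jl}|_\Gamma$ is the indicator of $\Gamma_j\cap\Gamma_l$.

With $\delta=|\chi(x)-\chi(y)|$ we claim that
\[
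\beta:=|\theta(x)-\theta(z_e)|\le\min\{\sqrt2,3\delta\}.
\]
The bound $\sqrt2$ is clear, and it implies the other one if $\delta\ge1/2$. If $j=l$, then $\theta(x)-\theta(y)$ has at most two nonzero entries, each of size at most $2\delta$. If $j\ne l$ and $\delta<1/2$, then $\chi_l(x)\ge1/2-\delta>0$. The labels of $x$ are then exactly $j$ and $l$, and $\beta=1-2\chi_l(x)\le2\delta$. This proves the claim.

Let $H$ be the half-edge of $e$ at $x$, let $R=1/(2w_e)$ be its resistance, and let $I_h$ denote nodal interpolation. A finite element function $v$ satisfies $\max_Hv^2\le2v(x)^2+2Ra_H(v)$. On an element $T\subset H$ the increment of $\theta$ has norm $\beta r_T/R$. So \eqref{eq:element} and $\omega_T\le2/r_T$ give
\begin{align*}
\sum_{\{j,l\}}a_H\big(I_h(\theta_{jl}v)\big)
&\le2a_H(v)+2\max_Hv^2\sum_{T\subset H}\omega_T\frac{\beta^2r_T^2}{R^2}\\
&\le2a_H(v)+\frac{4\beta^2}R\max_Hv^2\le18a_H(v)+144\,\eps_ev(x)^2.
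\end{align*}
Summing over the half-edges of $\G_i$ and adding the vertex terms yields $\sum_{\{j,l\}}\hat a_i(I_h(\theta_{jl}v))\le145\,\hat a_i(v)$. For the extension $v$ of $u^{(i)}$ that minimizes $\hat a_i$, this implies
\begin{equation}\label{eq:face}
\sum_{F\subset\Gamma_i}u_F^{(i)\top}\hat S_F^{(i)}u_F^{(i)}\le145\,\hat s_i(u^{(i)}).
\end{equation}

On a face $F=\Gamma_i\cap\Gamma_j$, the pair $((Eu)_F,(Eu)_F)$ is the orthogonal projection of $(u_F^{(i)},u_F^{(j)})$ onto the diagonal in the inner product of $\hat S_F^{(i)}\oplus\hat S_F^{(j)}$. Thus \eqref{eq:block} and \eqref{eq:face} prove the first assertion. Finally,
\[
v^\top B_1^{-1}v=\min\Big\{\sum_i\hat s_i(u^{(i)}):Eu=v\Big\},\qquad v\in\R^\Gamma.
\]
This is at least $\hat s(v)/290$, and the choice $u^{(i)}=v|_{\Gamma_i}$ shows that it is at most $\hat s(v)$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
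Let $\G$ be a finite connected simple metric graph with $m$ edges, let $c$ and $p$ be as in Section \ref{sec:fem}, and let $2\le K<2m$. There are a partition $\{\V_i\}$, a vertex potential and aggregates, depending only on $K$, the combinatorial graph and the conductances $w_e$, such that the following holds with an absolute constant $C$.
\begin{enumerate}
\item Every subgraph $\G_i$ is a star or has at most $K$ half-edges, and every face has at most $K$ points.
\item The coarse space is spanned by at most $Cm/K$ functions, each supported on the interfaces of at most $K$ subgraphs.
\item For every admissible mesh the preconditioner \eqref{eq:B} satisfies
\[
\frac{s(u)}{C\log^3K}\le s(BSu,u)\le290\,s(u),\qquad u\in\R^\Gamma.
\]
\end{enumerate}
In particular, the preconditioned conjugate gradient method reduces the energy error by a factor $\eps\le1/2$ in $O(\log^{3/2}K\,\log(1/\eps))$ iterations.
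\end{thm}
\begin{proof}
Take a minimal $2$-labelling, the associated partition and potential, and the aggregates of Proposition \ref{prop:poincare}. Then $\Lambda\le C\log^3K$. Statements (1) and (2) hold by construction, as two stars share at most one point.

By \eqref{eq:B}, the operator $BS$ is the identity on $X_0$ and preserves its $s$-orthogonal complement. It therefore suffices to estimate $s(B_1Su,u)$ for $u$ in that complement. The upper bound follows from $B_1\le290\,\hat S^{-1}\le290\,S^{-1}$.

For the lower bound let $v\in V_h(\G)$ be the discrete harmonic extension of $u$, so that $a(v)=s(u)$. Choose $g$ for $v|_\V$ by Proposition \ref{prop:poincare}. By \eqref{eq:smooth},
\[
\hat a_i\big(v-v_i(g),\phi\big)=a_i(v,\phi)+\sum_{x\in\V_i}q_x\big(v(x)-g(x)\big)\phi(x).
\]
Take $\phi=v-v_i(g)$, apply the Cauchy-Schwarz inequality and sum over $i$. This gives
\begin{equation}\label{eq:approx}
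\sum_i\hat a_i\big(v-v_i(g)\big)\le a(v)+\|v-g\|_q^2\le(1+10\Lambda)s(u).
\end{equation}
Let $u_0=E(v_i(g)|_{\Gamma_i})_i\in X_0$. Then $u-u_0=E((v-v_i(g))|_{\Gamma_i})_i$, so Lemma \ref{lem:face} gives $\hat s(u-u_0)\le290(1+10\Lambda)s(u)$. Using $s(u,u_0)=0$ and \eqref{eq:B1}, we conclude that
\[
s(u)^2=\big((Su)^\top(u-u_0)\big)^2\le(Su)^\top\hat S^{-1}(Su)\;\hat s(u-u_0)\le290(1+10\Lambda)\,s(B_1Su,u)\,s(u).\qedhere
\]
\end{proof}

\begin{rem}
Since $K$ plays the role of $(H/h)^d$, the bound has one logarithm more than the classical one for regular subdomains. We do not know whether the exponent $3$ can be lowered to $2$.
\end{rem}

\section{Examples and extensions}

\subsection{Necessity of the vertex potential}
For $q=0$, formula \eqref{eq:B} with a given coarse space is the standard balancing method with deluxe averaging. No choice of the subgraphs and of the coarse space, spectral or otherwise, gives the bound of Theorem \ref{thm:main} for this method.

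\begin{prop}
For every $K\ge2$ there are arbitrarily large $6$-regular metric graphs with $\ell_e=1$, $c=1$ and $p=1/K$ that have the following property. For every partition into small sets and single vertices, every admissible mesh and every subspace $X_0\subset\R^\Gamma$ of dimension $d\ge1$, the preconditioner \eqref{eq:B} with $q=0$ satisfies
\[
\kappa(BS)\ge\gamma\min\{K,m/d\}.
\]
\end{prop}
\begin{proof}
By \cite{LPS} there are connected $6$-regular graphs of arbitrarily large girth whose Laplacians have spectral gap at least $6-2\sqrt5$. Take one with girth greater than $K$. Every part induces a forest, so $|\Gamma|\ge m-n=2n\ge2K$.

Extending interface values linearly to zero at the vertices shows that $S\le CI$. The spectral gap, together with $(v(z_e)-v(x))^2\le a_H(v)$ on each half-edge $H$, gives
\begin{equation}\label{eq:gap}
s(u)\ge\gamma\min_{t\in\R}|u-t\mathbf 1|^2.
\end{equation}
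A face $F$ has at most $K\le|\Gamma|/2$ points. Hence $\gamma I\le S_F^{(i)}+S_F^{(j)}\le CI$, and so $\|E\|\le C$.

Fix an integer $1\le b\le K$. Root the trees of the forests and repeatedly cut off a deepest subtree with at least $b$ vertices. This removes at most $n/b$ edges and leaves trees $P$ with at most $6b$ vertices each. For $P\subset\V_i$ let $\mathbf 1_P\in\R^{\Gamma_i}$ be the indicator of the interface points attached to $P$, and let $M\xi=\sum_P\xi_P\mathbf 1_P\in\bigoplus_i\R^{\Gamma_i}$. Consider
\[
Q_1=(EM)^\top EM,\qquad Q_2=M^\top\operatorname{diag}\big(S^{(i)}\big)M.
\]
Since $|\mathbf 1_P|^2\le36b$, we have $\|Q_1\|\le Cb$. Extend $\mathbf 1_P$ to $\G_i$ by $1$ on $P$, by $0$ on the other trees, and linearly on the removed edges. This shows that $\tr Q_2\le C(n/b+n/K)\le Cn/b$.

Next we bound $\tr Q_1$ from below. Fix a face $F=\Gamma_i\cap\Gamma_j$. For $P\subset\V_l$, $l\in\{i,j\}$, let $f_P$ be the restriction of $\mathbf 1_P$ to $F$, and omit the trees with $f_P=0$. Put $t_P=f_P^\top S_F^{(l)}f_P$. Then
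\[
|(E\mathbf 1_P)_F|\ge\gamma|S_F^{(l)}f_P|\ge\gamma t_P/|f_P|.
\]
As the off-diagonal entries of $S^{(l)}$ are nonpositive, $\sum_Pt_P\ge\mathbf 1^\top(S_F^{(i)}+S_F^{(j)})\mathbf 1\ge\gamma|F|$. Also $\sum_P|f_P|^2=2|F|$. The Cauchy-Schwarz inequality gives $\sum_P|(E\mathbf 1_P)_F|^2\ge\gamma|F|$, and therefore $\tr Q_1\ge\gamma n$.

For a small absolute $\gamma_1>0$, the matrix $Q_1-\gamma_1bQ_2$ thus has trace at least $\gamma n$ and no eigenvalue above $Cb$. So it has at least $\gamma n/b$ positive eigenvalues. On the span of their eigenvectors impose the condition $EM\xi\perp\mathbf 1$. By \eqref{eq:gap} we obtain a space of vectors $u=M\xi$, of dimension at least $\gamma n/b-1$, on which $s(Eu)\ge\gamma b\sum_is_i(u^{(i)})$.

The nonzero eigenvalues of $\operatorname{diag}(S^{(i)})^{-1}E^\top SE$ are those of $B_1S$. Hence $B_1S$ has at least $\gamma n/b-1$ eigenvalues of size at least $\gamma b$. If this number exceeds $d$, some nonzero $v$ that is $s$-orthogonal to $X_0$ satisfies $s(BSv,v)\ge\gamma b\,s(v)$. As $1$ is an eigenvalue of $BS$, we then have $\kappa(BS)\ge\gamma b$. Take $b=\min\{K,\lfloor\gamma_2n/d\rfloor\}$ with a small absolute $\gamma_2$. If this is zero, the claim follows from $\kappa(BS)\ge1$.
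\end{proof}

\subsection{Overlapping Schwarz method}\label{sec:schwarz}
If the subdomains may overlap, we can use three labels at each vertex and save two logarithms. The result is purely algebraic.

\begin{thm}\label{thm:schwarz}
Let $A$ be a symmetric positive definite matrix with nonpositive off-diagonal entries and nonnegative row sums. Suppose that its graph is connected and has $m$ edges, and let $2\le K<2m$. There is a cover of the indices by sets $U_i$ of size at most $K$, with every index in at most three of them, and a coarse space spanned by at most $Cm/K$ vectors with at most $3K^2$ nonzero entries each, for which the two-level additive Schwarz operator has condition number at most $C\log K$.
\end{thm}
\begin{proof}
Write $a(u)=u^\top Au=\En(u)+\sum_x\alpha_xu(x)^2$ with $w_{xy}=-A_{xy}$ and $\alpha_x\ge0$. Take a minimal $3$-labelling, its potential and its aggregates, so that $\Lambda\le C\log K$. Let $U_i=\supp\chi_i$, omitting empty sets. For functions on $U_i$ and its neighbours put
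\[
b_i(v)=\sum_{e=xy\text{ meets }U_i}w_e\big(v(x)-v(y)\big)^2+\sum_{x\in U_i}(\alpha_x+q_x)v(x)^2.
\]
This form is positive definite, because every component of $U_i$ has an edge $e$ that leaves $U_i$, and $\eps_e>0$ for such an edge. On an edge $xy$ with $y\in U_i$, the increment of $\chi_iv$ equals $\chi_i(x)(v(x)-v(y))+(\chi_i(x)-\chi_i(y))v(y)$. Hence $a(\chi_iv)\le2b_i(v)$.

Define $v_i(g)$ by $b_i(v_i(g),\phi)=\sum_{x\in U_i}q_xg(x)\phi(x)$ for all $\phi$. The coarse space consists of the vectors $\sum_i\chi_iv_i(g)$ with $g$ constant on every aggregate. An aggregate meets at most $3K$ sets $U_i$, which gives the bound on the supports.

Given $u$, choose $g$ by Proposition \ref{prop:poincare}. Then $u=u_0+\sum_{i\ge1}u_i$ with $u_0=\sum_i\chi_iv_i(g)$ and $u_i=\chi_i(u-v_i(g))$. Every edge meets at most six sets $U_i$. So the argument for \eqref{eq:approx} gives
\[
\sum_{i\ge1}a(u_i)\le12(1+10\Lambda)a(u),\qquad\text{and}\qquad a(u_0)\le2a(u)+12\sum_{i\ge1}a(u_i).
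\]
Conversely, every decomposition of $u$ into a coarse vector and vectors supported in the $U_i$ satisfies $a(u)\le7\sum_{i\ge0}a(u_i)$. For the additive Schwarz operator $T$, the number $a(T^{-1}u,u)$ is the minimum of $\sum_{i\ge0}a(u_i)$ over all such decompositions \cite[Chapter 2]{TW}. The bound follows.
\end{proof}

\begin{rem}
Consider linear elements for $-\nabla\cdot(c\nabla u)=f$ with Dirichlet conditions on a shape regular simplicial mesh in $\R^d$, where $c>0$ is scalar and constant on each element. Each element form is equivalent to $c_Th_T^{d-2}\sum_{xy\subset T}(u(x)-u(y))^2$. Applying Theorem \ref{thm:schwarz} to each component of the resulting graph gives subdomains with at most $K$ of the $n$ unknowns, $O(n/K)$ coarse functions and condition number $O(\log K)$. A component of volume at most $K$ is taken as one subdomain. The constants depend only on $d$ and the shape regularity, and not on $c$.
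\end{rem}

\begin{rem}
Suppose that every index lies in at most three subdomains, that every local matrix is at least $\lambda I$, and that the coarse space has dimension $d$. Testing with a combination of the lowest $d+1$ eigenvectors of $A$ that is $a$-orthogonal to the coarse space gives $\kappa\ge\lambda/(3\lambda_{d+1}(A))$.

For the Laplacian of a path plus $m^{-2}I$, and $K\le m$, this yields $\kappa\ge\gamma m^2/(K(d+1))^2$. So the dimension $m/K$ in Theorem \ref{thm:schwarz} is optimal up to a factor $O(\sqrt{\log K})$.

For the Laplacian of the $D$-dimensional hypercube plus $I$, take $K=\lfloor2^D/\sqrt D\rfloor$. The logarithmic Sobolev inequality gives $\lambda\ge\log(2^D/K)$, while $\lambda_{d+1}(A)\le5$ for $d\le Cm/K$ and large $D$. Thus $\kappa\ge\gamma\log\log K$, and the factor $\log K$ cannot be replaced by a constant.
\end{rem}

\subsection{Computing the decomposition}
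An exact minimizer of the energy is not needed. We work in real arithmetic, and count an elementary function, a symmetric eigenvalue decomposition or a random sample as one step. Let $W=w_{\max}/w_{\min}$.

\begin{prop}
A labelling and aggregates for which Theorem \ref{thm:main}, respectively Theorem \ref{thm:schwarz}, holds with a larger absolute constant can be found in an expected number of steps polynomial in $m$ and $W$.
\end{prop}
\begin{proof}
Both theorems use minimality only through Proposition \ref{prop:poincare}. Start from the labelling that gives each vertex its own label. Its energy is at most $2mw_{\max}$. For the current labelling, run the procedure of Proposition \ref{prop:poincare} with $2\Lambda$ in place of $\Lambda$. It calls Lemma \ref{lem:quant} for $O(n)$ explicit maps $\Psi$, and for each of them we test whether $4\|\rho\|_q^2\le2\Lambda\En(\Psi)$. If all tests succeed, we are done.

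Suppose that a test fails. Sample $\varphi$ as in Lemma \ref{lem:quant}. Let $\Delta$ be the largest value of $\gain^*$ among the restrictions of $\varphi$ to its small components, with $\Delta=0$ if there is none. Keeping the last term of Lemma \ref{lem:hardy} in \eqref{eq:upper}, and using $\pi_t\ge K^{-C}$, we obtain
\[
4\|\rho\|_q^2\le\Lambda\En(\Psi)+K^Cn\max\rho^2\;\mathbb E\Delta.
\]
Since the graph is connected, $\max\rho^2\le n\En(\Psi)/w_{\min}$. The failure of the test therefore implies $\mathbb E\Delta\ge\delta:=w_{\min}(2m)^{-C}$. As $0\le\Delta\le2mw_{\max}$, a sample with $\Delta\ge\delta/2$ appears after an expected number of trials polynomial in $m$ and $W$.

On each small component, $\gain(\psi_t)$ is piecewise quadratic in $1/t$ with at most $2K$ break points. So we can find $\psi_t$ with gain at least $\delta/4$. The random construction of Lemma \ref{lem:insert}, repeated until it succeeds, lowers the energy of the labelling by at least $\delta/4$. We then restart with the new labelling. There are at most $8mw_{\max}/\delta$ restarts.
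\end{proof}

This procedure does not involve the mesh or $p$, but it is far from linear time, and we have not tested it numerically. Whether the setup cost can be made nearly linear in $m$ and independent of $W$ remains open.

\end{document}
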